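\documentclass[aps,pra,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Golden-rule limits on power and dissipation at arbitrary coupling to Gaussian baths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the thermodynamic performance of a driven finite-dimensional quantum system,
linearly coupled to free fermionic or bosonic thermal baths that are initially uncorrelated
with it. No master equation is used. The dimension, the internal interactions, the driving
speed and the coupling strengths are arbitrary, and the work spent on switching the couplings
is included. For baths with integrable correlation functions we prove a fluctuation inequality
in which the protocol enters only through the time integral of the squared coupling.
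For Lorentzian fermionic leads and Ohmic--Drude bosonic baths, of any bandwidth, it yields
a correction to the Clausius inequality that is quadratic for small heat currents, and a
finite-time Landauer bound. For Lorentzian leads it also yields a power--efficiency trade-off.
With such leads and a given total coupling rate, the largest power over all working media
lies between one and ten times that of the optimal Markovian two-level engine.
For a single level we show that the Markovian optimum is asymptotically sharp at weak coupling,
even when arbitrarily fast protocols are admitted.
\end{abstract}

\maketitle

\section{Introduction}
How much power can a quantum heat engine deliver if all we know is the strength of its
contacts with the baths? How little can it dissipate in a given time?
Cavina, Mari, Carlini and Giovannetti \cite{Cavina2018} studied these problems for Markovian
master equations with a fixed total damping rate $\Gamma$. For a two-level system, such as a
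quantum dot between two leads, they found that the best cycle is an infinitesimal Otto cycle.
Its power can be written as \cite{Erdman2019}
\begin{equation}\label{P0}
P_0=\Gamma e_0,\qquad e_0:=\tfrac14\max_{u,u'}\,(u-u')\,[f_h(u)-f_c(u')],
\end{equation}
where $f_\alpha(u)=(1+e^{\beta_\alpha u})^{-1}$, $\beta_\alpha=1/T_\alpha$ and $\hbar=k_B=1$.
As $T_c\to0$, $P_0$ tends to $\theta\,\Gamma T_h$, where
$4\theta=\max_x x/(1+e^x)\approx0.2785$.
Fast cycles of multilevel systems were optimized in Ref.~\cite{Cavina2021}.

This optimum lies outside the range in which the master equation can be derived.
The couplings are switched infinitely often, so the driving is faster than the memory of the
baths, and the switching may cost work. Ref.~\cite{Cavina2018} points out the latter difficulty
and leaves a microscopic analysis open. The answer is not obvious. Fast driving can enhance
heat currents \cite{Mukherjee2020}, and a large interacting medium might store correlations
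with the baths and use them later.

The general trade-offs between speed and dissipation face the same problem. In their usual
form, which is proportional to the relaxation rates, they assume Markovian dynamics
\cite{Shiraishi2016,VanVu2022}. Several results go further.
Shiraishi and Tajima \cite{Shiraishi2017} proved a bound for lattice baths. It is governed by
the Lieb--Robinson velocity and reduces to the second law in the Markovian limit.
Bounds of Pendry's type \cite{Pendry1983,Whitney2014} count transport channels, and do not
tighten when the contacts are weakened. Corrections in the coupling strength were obtained in
Ref.~\cite{Perarnau2018}. Rolandi and Perarnau-Llobet \cite{Rolandi2023} treated erasure at
strong coupling for one slowly driven level. Funo, Van Vu and Saito \cite{Funo2026} derived
non-Markovian trade-offs by passing to a larger system with Markovian dynamics.

Here we show that limits proportional to the bare golden-rule rates hold for the exact
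Hamiltonian dynamics. Consider, for example, any finite-dimensional system coupled to
Lorentzian leads with peak tunnelling rates $\gamma_\alpha(t)$. We prove that
\begin{equation}\label{intro}
\Delta S-\sum_\alpha\beta_\alpha Q_\alpha\;\ge\;
\frac12\sum_\alpha\frac{(\beta_\alpha Q_\alpha)^2}
{\int_0^\tau\gamma_\alpha\,dt+\beta_\alpha|Q_\alpha|},
\end{equation}
where $\Delta S$ is the entropy change of the system and $Q_\alpha$ the heat it absorbs from
lead $\alpha$. The inequality contains no small parameter, and its constant depends neither on
the system nor on the bandwidths.

The method is to let the influence functional \cite{Feynman1963}, with counting fields for the
heat \cite{Esposito2009,Carrega2015}, act on Hilbert--Schmidt operators. After we add a definite
amount of white noise, it becomes the vacuum amplitude of a unitary evolution, and hence a
contraction. The amount needed depends only on the baths.
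We first state this general result and evaluate it for the two standard bath models. We then
apply it to engines and compare with Eq.~(\ref{P0}). The longer proofs are in the Appendices.

\section{A general bound on the exchanged heat}\label{sec:general}
The system has finite dimension $d$ and is coupled to finitely many baths:
\begin{equation}\label{H}
H(t)=H_S(t)+\sum_\alpha H_\alpha+\sum_{\alpha,j}X_{\alpha j}(t)\otimes B_{\alpha j},
\qquad H_\alpha=\sum_k\omega_{\alpha k}\,b_{\alpha k}^\dagger b_{\alpha k}.
\end{equation}
Each bath is bosonic or fermionic, and all fermionic modes anticommute with each other.
The finitely many $B_{\alpha j}$ are Hermitian and linear in the modes of bath $\alpha$.
A \emph{protocol} is any choice of bounded, piecewise continuous Hermitian matrices $H_S(t)$,
$X_{\alpha j}(t)$ on $[0,\tau]$. We measure its couplings by
\begin{equation}
\gamma_\alpha(t):=\Big\|\sum_jX_{\alpha j}(t)^2\Big\|,\qquad
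A_\alpha:=\int_0^\tau\gamma_\alpha(t)\,dt .
\end{equation}
The initial state is the product of an arbitrary system state $\rho$ and Gibbs states of the
baths, with $0<\beta_\alpha<\infty$.

For one bath, dropping $\alpha$, the matrix-valued noise spectrum $J(\omega)\ge0$ is defined by
\begin{equation}
C^\xi_{jk}(t):=\langle B_j(t-i\xi)B_k\rangle
=\int\frac{d\omega}{2\pi}\,e^{-\xi\omega}J_{jk}(\omega)\,e^{-i\omega t},
\qquad 0\le\xi\le\beta .
\end{equation}
The KMS condition reads $C^\xi(t)^{T}=C^{\beta-\xi}(-t)$.
We assume that each $C^\xi$ is integrable and square integrable. This holds, for instance, if
$e^{-\xi\omega}J(\omega)$ and its derivative are square integrable.

A continuous bath is understood as a limit of baths with finitely many modes, taken at fixed
protocol. One cuts off the frequencies and discretizes them, sends the mesh to zero, and then
removes the cutoff. The correlation functions then converge in $L^1(-\tau,\tau)$.
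All statements refer to this limit, along any subsequence on which the quantities involved
converge.

Heat is defined by measuring each $H_\alpha$ at times $0$ and $\tau$ \cite{Esposito2009}.
Let $\hat Q_\alpha$ be the energy lost by bath $\alpha$, and $Q_\alpha$ its mean.
Thus $Q_\alpha>0$ means absorbed heat, opposite to the sign used in Ref.~\cite{Cavina2018}.
If the couplings are off before time $0$ and after time $\tau$, the total work output,
with every switching cost included, is $\sum_\alpha Q_\alpha-\Delta\langle H_S\rangle$.

We also measure the system in the eigenbases of $\rho$ and of its final state $\rho'$.
If the outcomes have probabilities $p_i$ and $p'_f$, the stochastic entropy production and its
mean are
\begin{equation}
\sigma:=\ln\frac{p_i}{p'_f}-\sum_\alpha\beta_\alpha\hat Q_\alpha,\qquad
\Sigma:=\langle\sigma\rangle=\Delta S-\sum_\alpha\beta_\alpha Q_\alpha .
\end{equation}
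The heat statistics is generated by the map
\begin{equation}
\Phi_\xi(\rho):=\tr_B\!\Big[e^{-\sum_\alpha\xi_\alpha H_\alpha}\,
U\big(\rho\otimes e^{\sum_\alpha\xi_\alpha H_\alpha}\rho_B\big)U^\dagger\Big],
\end{equation}
where $U$ is the total propagator and $\rho_B$ is the initial state of the baths.

Each bath enters our bound through one function. For $|y|<1/2$ put $\xi=\beta(\frac12+y)$ and
\begin{equation}
Z(\omega):=\int_0^\infty C^{\xi}(t)e^{i\omega t}dt+\int_{-\infty}^0C^{\beta-\xi}(t)e^{i\omega t}dt .
\end{equation}
Let $\lambda(y)$ be the least $\lambda\ge0$ such that
\begin{equation}\label{lambda}
\begin{pmatrix}J(\omega)+\lambda&Z(\omega)^\dagger\\ Z(\omega)&e^{-\beta\omega}J(\omega)+\lambda\end{pmatrix}\ge0
\qquad\text{for all real }\omega .
\end{equation}
It is finite because the correlation functions are integrable. At $y=0$ we have
$Z=e^{-\beta\omega/2}J$, so $\lambda(0)=0$.

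\begin{theorem}\label{thm:main}
For the model above, let $|y_\alpha|<1/2$ and $\xi_\alpha=\beta_\alpha(\frac12+y_\alpha)$.
For every protocol, the norm of $\Phi_\xi$ as a map on Hilbert--Schmidt operators satisfies
\begin{equation}\label{norm}
\|\Phi_\xi\|_{2\to2}\le\exp\sum_\alpha\lambda_\alpha(y_\alpha)A_\alpha .
\end{equation}
Consequently, for every initial state $\rho$,
\begin{align}
\Big\langle e^{\sum_\alpha y_\alpha\beta_\alpha\hat Q_\alpha-\sigma/2}\Big\rangle
&\le\exp\sum_\alpha\lambda_\alpha(y_\alpha)A_\alpha,\label{fluct}\\
\Sigma&\ge2\sum_\alpha\big[y_\alpha\beta_\alpha Q_\alpha-\lambda_\alpha(y_\alpha)A_\alpha\big].\label{mean}
\end{align}
\end{theorem}

Equation~(\ref{norm}) is proved in Appendices~\ref{app:series} and \ref{app:main}.
The left side of Eq.~(\ref{fluct}) equals
\[
\sum_{i,f}\sqrt{p_ip'_f}\;\langle f|\Phi_\xi(|i\rangle\langle i|)|f\rangle
=\tr\big[\sqrt{\rho'}\,\Phi_\xi(\sqrt\rho)\big].
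\]
Both square roots have unit Hilbert--Schmidt norm, so Eq.~(\ref{fluct}) follows, with no factor
depending on $d$. Jensen's inequality then gives Eq.~(\ref{mean}).

\section{Minimum dissipation and the meaning of $\lambda$}
Suppose that $J$ is scalar, or that a constant unitary diagonalizes it, so that its eigenvalues
can be treated separately. Define
\begin{equation}
J_0:=e^{-\beta\omega/2}J,\qquad s:=(1+e^{-\beta\omega})J,\qquad
\kappa:=J_0\sinh(y\beta\omega),\qquad
z(\omega):=\int_0^\infty\!\big(C^{\beta-\xi}-C^\xi\big)e^{i\omega t}dt .
\end{equation}
The function $z$ is analytic in the upper half-plane, continuous up to the real axis and zero
at infinity. On the real axis $\mathrm{Re}\,z=\kappa$, and
$Z=J_0\cosh(y\beta\omega)-i\,\mathrm{Im}\,z$. Hence $|Z|^2=J_0^2+|z|^2$, and
condition~(\ref{lambda}) becomes
\begin{equation}\label{scalar}
\lambda^2+\lambda\,s(\omega)\ge\kappa(\omega)^2+[\mathrm{Im}\,z(\omega)]^2 .
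\end{equation}
Without its last term, this is the condition one finds for a golden-rule rate equation with a
transition at frequency $\omega$. In the bound, all effects of memory, strong coupling and fast
driving are therefore covered by one extra term, the Kramers--Kronig partner of $\kappa$.

We evaluate it for two standard models, in terms of the unit-height Lorentzian
\begin{equation}
w(\omega)=\frac{\Lambda^2}{(\omega-\omega_0)^2+\Lambda^2}.
\end{equation}

A \emph{Lorentzian lead} is a fermionic bath with coupling
$D(t)^\dagger\otimes b+D(t)\otimes b^\dagger$. Here $b=\sum_kg_kb_k$ with real $g_k$, and
$2\pi\sum_kg_k^2\delta(\omega-\omega_k)\to w(\omega)$. The center $\omega_0$ and the width
$\Lambda$ are arbitrary, and we also allow $w$ to be a finite convex combination of such
functions. Writing $b=(B_1+iB_2)/\sqrt2$ gives $\gamma=\|DD^\dagger+D^\dagger D\|$.
Tunnelling from a fermionic system has this form once the parity operator of the system is
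absorbed into $D$, which does not change $\gamma$. For a single level with annihilation operator
$c$ and $D=\sqrt\gamma\,c$, the golden-rule rate at energy $u$ is $\gamma w(u)$.
Energies are measured from the chemical potential. Different chemical potentials can be
absorbed into phases of the $D$'s, so thermoelectric devices are included.

An \emph{Ohmic--Drude bath} is a bosonic bath with coupling $X(t)\otimes B$ and
$J(\omega)=w(\omega)\,\beta\omega/(1-e^{-\beta\omega})$, where $\omega_0=0$ and $\Lambda$ is
arbitrary. Since $J(0)=1$, $\gamma=\|X\|^2$ is the golden-rule rate at low frequency.
This covers the driven spin--boson model.

\begin{theorem}\label{thm:clausius}
For Lorentzian leads and Ohmic--Drude baths, respectively,
\begin{equation}\label{lambdabounds}
\lambda(y)\le\frac{\artanh^2(\sin\pi y)}{\pi^2}\le\frac{y^2}{1-4y^2},
\qquad\qquad \lambda(y)\le\tfrac12\tan^2\pi y .
\end{equation}
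If every bath is of one of these types, then every protocol satisfies
\begin{equation}\label{clausius}
\Sigma\ge\sum_\alpha\frac{(\beta_\alpha Q_\alpha)^2}{a_\alpha A_\alpha+a'_\alpha\,\beta_\alpha|Q_\alpha|},
\end{equation}
with $(a,a')=(2,2)$ for a lead and $(a,a')=(\pi^2,3)$ for an Ohmic--Drude bath.
Baths with $A_\alpha=0$ are omitted.
\end{theorem}

The proof is in Appendix~\ref{app:lambda}. Suppose that all baths are of the same type and
$\sum_\alpha\gamma_\alpha\le\Gamma$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{total}
\Sigma\ge\frac{x^2}{a\Gamma\tau+a'x}\qquad\text{for every }0\le x\le\sum_\alpha\beta_\alpha|Q_\alpha| ,
\end{equation}
because the right side increases with $x$.
If all baths have temperature $T$ and the protocol lowers the entropy of the system by
$|\Delta S|$, we may take $x=|\Delta S|$. The released heat then obeys
\begin{equation}\label{landauer}
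-\sum_\alpha Q_\alpha\ge T|\Delta S|+\frac{T\,|\Delta S|^2}{a\Gamma\tau+a'|\Delta S|}.
\end{equation}
This Landauer bound has the $1/(\Gamma\tau)$ correction known from master equations
\cite{VanVu2022,Rolandi2023}. It holds for every duration and coupling strength, and for every
finite-dimensional memory.

\section{Engines between two temperatures}
Now let every bath be a Lorentzian lead at temperature $T_h$ or $T_c<T_h$.
Their number is arbitrary. In the spirit of Ref.~\cite{Cavina2018}, we constrain only the total
coupling:
\begin{equation}\label{budget}
\sum_\alpha\gamma_\alpha(t)\le\Gamma .
\end{equation}
For a protocol defined at all positive times, the power is
$P:=\limsup_{\tau\to\infty}\sum_\alpha Q_\alpha/\tau$. This is the long-run work output whenever
$H_S(t)$ stays bounded, in particular for periodic driving. The baths are not reset between
cycles. We write $Q_h$ for the total heat from the hot leads, $\Delta T=T_h-T_c$ and
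$\eta_C=\Delta T/T_h$.

\begin{theorem}\label{thm:power}
Let $\bar P:=\Gamma\,\Delta T^2(\beta_h+\beta_c)/16$. With Lorentzian leads and
constraint~(\ref{budget}), every finite-dimensional engine satisfies
\begin{equation}\label{power}
P\le\min\{\bar P,\;4\theta\,\Gamma\Delta T\}.
\end{equation}
If $Q_h/\tau\to I_h$ and $\sum_\alpha Q_\alpha/\tau\to P>0$, its efficiency $\eta=P/I_h$ obeys
\begin{equation}\label{tradeoff}
P\le\big(\tfrac12+4\theta\big)\,\Gamma\,\frac{T_h^2}{T_c}\,\eta\,(\eta_C-\eta).
\end{equation}
Moreover, for all $\tau,E>0$,
\begin{equation}\label{tail}
\mathrm{Prob}\Big[\sum_\alpha\hat Q_\alpha\ge\bar P\tau+E\Big]\le\sqrt d\;e^{-E/(T_h+T_c)} .
\end{equation}
\end{theorem}

\begin{proof}
Set $y=\Delta T/[2(T_h+T_c)]$. Take $y_\alpha=y$ for the hot leads and $y_\alpha=-y$ for the
cold ones. Then all $\xi_\alpha$ equal $\xi=1/(T_h+T_c)$, and $\Gamma y^2/(1-4y^2)=\xi\bar P$.
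Theorems~\ref{thm:main} and \ref{thm:clausius} give
\[
\big\langle e^{\xi\sum_\alpha\hat Q_\alpha}\big\rangle=\tr\Phi_\xi(\rho)\le\sqrt d\,e^{\xi\bar P\tau}.
\]
Markov's inequality yields Eq.~(\ref{tail}), and Jensen's inequality yields $P\le\bar P$.

Appendix~\ref{app:sum} proves the sum rule $Q_\alpha\le4\theta\,T_\alpha A_\alpha$.
Since $\Sigma\ge0$ implies $\sum_\alpha Q_\alpha\le\eta_CQ_h+T_c\ln d$, the second bound in
Eq.~(\ref{power}) follows.

For Eq.~(\ref{tradeoff}), put $j=\beta_hI_h$, so that $0<j\le4\theta\Gamma$.
We have $\Sigma/\tau\to\beta_cI_h(\eta_C-\eta)$. The entropy current into the cold leads is at
least $j$, so Eq.~(\ref{total}) applies with $x/\tau\to2j$:
\[
\beta_cI_h(\eta_C-\eta)\ge\frac{2j^2}{\Gamma+2j}\ge\frac{2\beta_h^2I_h^2}{(1+8\theta)\Gamma}.
\]
Solving for $I_h$ and multiplying by $\eta$ completes the proof.
\end{proof}

\section{Comparison with the two-level engine}
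To see how tight these limits are, we return to the system of Ref.~\cite{Cavina2018}.
It is a single level, $H_S=u(t)\,c^\dagger c$, between one hot and one cold lead, with
$D_\alpha(t)$ a complex multiple of $c$. Let $P_1(\Gamma)$ be the supremum of its exact power
over all protocols obeying Eq.~(\ref{budget}). The supremum is taken at fixed $\Gamma$, so it
includes protocols that are too fast for any master equation.

\begin{theorem}\label{thm:level}
For a single level between two fixed Lorentzian leads,
\begin{equation}
\limsup_{\Gamma\to0}P_1(\Gamma)/\Gamma\le e_0 .
\end{equation}
If the two Lorentzians are centered at energies $u_h,u_c$ that attain the maximum in
Eq.~(\ref{P0}), then $P_1(\Gamma)/\Gamma\to e_0$. In that case Otto cycles with abrupt
switching and period proportional to $\Gamma^{-1/4}$ achieve the limit.
\end{theorem}

The proof is in Appendix~\ref{app:level}. To leading order in $\Gamma$, a single level
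therefore gains nothing from bath memory, and its switching cost can be made negligible.
Together with Theorem~\ref{thm:power}, this fixes the maximum power over all working media up
to a universal factor.

\begin{corollary}
Let $P_{\max}$ be the supremum of $P$ over all finite-dimensional systems, all finite
collections of Lorentzian leads at temperatures $T_h$ and $T_c$, and all protocols obeying
Eq.~(\ref{budget}). For every $\Gamma>0$ and $T_h>T_c>0$,
\begin{equation}
P_0\le P_{\max}<10\,P_0 .
\end{equation}
The upper limit of $P_{\max}/P_0$ is at most $4.6$ as $T_c\to T_h$, and at most $4$ as $T_c\to0$.
\end{corollary}

\begin{proof}
Take $N$ independent levels, each with its own optimally centered leads and total rate
$\Gamma/N$. By Theorem~\ref{thm:level} their power tends to $\Gamma e_0$ as $N\to\infty$.

For the upper bound, insert $u=T_h(2.4-0.6\eta_C)$ and $u'=T_c(2.4+0.6\eta_C)$ in
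Eq.~(\ref{P0}). Then $u-u'=1.2\,T_h\eta_C(1+\eta_C/2)$.
The function $1/[4\cosh^2(x/2)]$ is convex on $[1.8,3]$, so
$f_h(u)-f_c(u')\ge1.2\,\eta_C/(4\cosh^21.2)$. Hence
\[
e_0\ge0.0274\,T_h\eta_C^2\,(1+\eta_C/2).
\]
With $r=T_c/T_h$, Eq.~(\ref{power}) now gives
\[
\frac{P_{\max}}{P_0}\le\frac1{0.0274}\min\Big\{\frac{1+r}{8r(3-r)},\ \frac{8\theta}{(1-r)(3-r)}\Big\}.
\]
On $(0,1)$ the first entry decreases and the second increases. Both are below $0.26$ at
$r=0.21$, so the ratio is below $10$. The first entry tends to $1/8$ as $r\to1$.
As $r\to0$ we use Eq.~(\ref{power}) and $P_0\to\theta\Gamma T_h$.
\end{proof}

\section{Conclusions}
For Gaussian baths, Theorem~\ref{thm:main} bounds an optimization over all working media and
all protocols by a matrix inequality in a single frequency variable.
For Lorentzian leads and Ohmic--Drude baths, the resulting limits on dissipation have the same
dependence on the coupling as their Markovian counterparts. With Lorentzian leads and a given
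total rate, no combination of interactions, coherence, strong coupling and fast driving can
deliver ten times the power of the infinitesimal Otto cycle.

We have not determined the optimal constant for general media. When a few channels are coupled
at rates far above the temperature, bounds of Pendry's type are the relevant ones.
Theorem~\ref{thm:main} also applies to spectra with gaps or zeros. There $\mathrm{Im}\,z$ need
not vanish where $s$ does, so $\lambda(y)$ can be linear in $|y|$, and we do not obtain a
quadratic trade-off. Unbounded system coupling operators and non-Gaussian baths are not covered.

\appendix

\section{A norm bound for Gaussian time-ordered series}\label{app:series}
Let $Y_a(t)$ be finitely many bounded, piecewise continuous Hermitian matrices on $[0,\tau]$,
and let $K(t)$ be another such matrix. Each label $a$ is declared bosonic or fermionic.
Let $M_{ab}(t)$ be an integrable kernel that vanishes when $a$ and $b$ have different types.
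Define
\begin{equation}\label{G}
\mathcal G[M,K]:=\mathcal T\exp\Big\{-\sum_{a,b}\iint_{0<s<t<\tau}M_{ab}(t-s)\,Y_a(t)Y_b(s)\,ds\,dt
+\int_0^\tau K(t)\,dt\Big\}.
\end{equation}
Here the exponential is expanded in powers. The symbol $\mathcal T$ arranges the factors by
decreasing time from left to right, and multiplies by the sign of the induced permutation of
the fermionic $Y$'s. The terms of the exponent are even, so they commute under $\mathcal T$.

The $n$th term has norm at most
$\big(\mathrm{const}\,\|M\|_{L^1(0,\tau)}+\int\|K\|\big)^n/n!$.
The series therefore converges. By multilinearity it is Lipschitz in $M$ on bounded subsets of
$L^1(0,\tau)$.

Only positive arguments of $M$ occur in Eq.~(\ref{G}). We extend $M$ by $M(-t):=M(t)^\dagger$
and put $\hat M(\omega)=\int M(t)e^{i\omega t}dt$.

\begin{lemma}\label{lem}
If $\lambda_a\ge0$ and $\hat M(\omega)+\mathrm{diag}(\lambda_a)\ge0$ for all $\omega$, then
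\[
\|\mathcal G[M,0]\|\le\exp\Big\{\frac12\int_0^\tau\Big\|\sum_a\lambda_aY_a(t)^2\Big\|\,dt\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: positive kernels.} Let $N$ be a kernel as above with $\hat N\ge0$ integrable.
The vector-valued functions
$\varphi_{a,t}(\omega)=e^{i\omega t}\hat N(\omega)^{1/2}e_a/\sqrt{2\pi}$, with $e_a$ the
coordinate vectors, satisfy $\langle\varphi_{a,t},\varphi_{b,s}\rangle=N_{ab}(t-s)$.
Take the tensor product of a symmetric Fock space for the bosonic labels and an antisymmetric
one for the fermionic labels, with vacuum $\Omega$. Let $F_a(t)$ be the sum of the creation and
annihilation operators of $\varphi_{a,t}$. Consider
\[
\dot\psi=\Big[-i\sum_aY_a(t)\otimes F_a(t)+K(t)\Big]\psi,\qquad\psi(0)=v\otimes\Omega .
\]
A product of $n$ fields applied to $\Omega$ has norm at most $\mathrm{const}^n\sqrt{n!}$.
So the Dyson series converges, also after one more field is applied, and it solves the equation.
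The operator $\sum_aY_a\otimes F_a$ is symmetric, so
$\frac{d}{dt}\|\psi\|^2\le2\|K\|\,\|\psi\|^2$.
By Wick's theorem the vacuum component of $\psi(\tau)$ is $\mathcal G[N,K]v$. Thus
\begin{equation}\label{step1}
\|\mathcal G[N,K]\|\le\exp\int_0^\tau\|K\|\,dt .
\end{equation}

\emph{Step 2: adding and compensating white noise.}
Let $k_\epsilon(t)=e^{-|t|/\epsilon}/(2\epsilon)$ and set
\[
N_\epsilon:=M*k_\epsilon+\mathrm{diag}(\lambda_a)\,k_\epsilon,\qquad
K:=\tfrac12\sum_a\lambda_aY_a^2 .
\]
Then $\hat N_\epsilon=[\hat M+\mathrm{diag}(\lambda_a)]/(1+\epsilon^2\omega^2)$ is nonnegative
and integrable, so Eq.~(\ref{step1}) applies. It remains to show that
$\mathcal G[N_\epsilon,K]\to\mathcal G[M,0]$ as $\epsilon\to0$.

Since $M*k_\epsilon\to M$ in $L^1$ and $\|k_\epsilon\|_1=1$, we may replace $M*k_\epsilon$ by $M$.
The exponent is then that of $\mathcal G[M,0]$ plus
\[
\mathcal R_\epsilon=\sum_a\frac{\lambda_a}2\int_0^\tau\!dt\int_0^\infty\!dv\,e^{-v}
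\big[Y_a(t)^2-\mathbf 1_{\epsilon v<t}\,Y_a(t)Y_a(t-\epsilon v)\big].
\]
Consider a term of the expansion that contains $\mathcal R_\epsilon$ at least once.
For almost all values of its integration variables, the time variables are distinct points of
continuity of all the $Y$'s. For small $\epsilon$, no other factor then lies between
$t-\epsilon v$ and $t$. The two factors $Y_a(t)Y_a(t-\epsilon v)$ stay adjacent under
$\mathcal T$, contribute no sign, and tend to $Y_a(t)^2$. The integrand thus tends to zero, and
so does the term, by dominated convergence. The factorial bound on the series is uniform in
$\epsilon$, so the sum of all these terms tends to zero.
\end{proof}

\section{The counting map as a Gaussian series}\label{app:main}
We prove Eq.~(\ref{norm}). Passing to the interaction picture of $H_S(t)+\sum_\alpha H_\alpha$
changes neither $\gamma_\alpha$ nor the norm of $\Phi_\xi$.
Let $L_j(t)$ and $R_j(t)$ denote left and right multiplication by $X_j(t)$, with the bath label
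suppressed. They are Hermitian for the Hilbert--Schmidt product, and every $L$ commutes with
every $R$.

Start with finitely many modes and expand $U$ and $U^\dagger$ in Dyson series.
The term with $p$ left vertices at $t_1>\dots>t_p$ and $q$ right vertices at $s_1>\dots>s_q$ is
\begin{equation}\label{dyson}
(-i)^p\,i^q\,L(t_1)\cdots L(t_p)\,R(s_1)\cdots R(s_q)\;
\big\langle B(s_q-i\xi)\cdots B(s_1-i\xi)\,B(t_1)\cdots B(t_p)\big\rangle .
\end{equation}
For bosons we first take the $\xi_\alpha$ imaginary. The resulting series is entire in $\xi$.
For any vectors $|i\rangle$ and $|f\rangle$, the function
$\langle f|\Phi_\xi(|i\rangle\langle i|)|f\rangle$ of imaginary $\xi$ is the Fourier transform
of a positive measure. As it has an entire extension, this measure has all exponential moments,
and the expansion holds for real $\xi$ as well.

Apply Wick's theorem to the expectation in Eq.~(\ref{dyson}). List each pair with its later
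vertex first, and call the time difference $t>0$. With $C=C^0$, and a bar denoting entrywise
complex conjugation, the pairs contribute
\[
LL:\ C(t),\qquad RL:\ C^\xi(t),\qquad LR:\ \pm\overline{C^\xi(t)},\qquad RR:\ \pm\overline{C(t)} .
\]
The upper signs are for bosons. For fermions the lower signs apply, and there is also the sign
of the permutation from the list of pairs to the order in Eq.~(\ref{dyson}).

We must compare this sign with the one produced by $\mathcal T$. Two vertices appear in
opposite orders in Eq.~(\ref{dyson}) and under $\mathcal T$ exactly when the earlier one is a
right vertex. Number the fermionic vertices $m=1,2,\dots$ from the latest to the earliest.
The two signs then differ by $\prod(-1)^{m-1}$, where the product runs over the fermionic right
vertices.

An auxiliary qubit supplies this factor. Define
\[
Y_{Lj}=L_j\otimes\sigma_x,\quad Y_{Rj}=R_j\otimes\sigma_y\quad\text{(fermions)},\qquad
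Y_{Lj}=L_j\otimes1,\quad Y_{Rj}=R_j\otimes1\quad\text{(bosons)}.
\]
The number of fermionic vertices is even. In the matrix element $\langle0|\cdots|0\rangle$ of
their time-ordered Pauli matrices, a $\sigma_x$ contributes $1$ and a $\sigma_y$ in position
$m$ contributes $-i(-1)^{m-1}$. So each fermionic right vertex needs an extra factor $i$.

Now take a factor $-i$ out of every vertex, which gives $-1$ per pair. Each right vertex
retains a factor $\nu$, with $\nu=-1$ for bosons and $\nu=-i$ for fermions. We obtain
\begin{equation}\label{rep}
\Phi_\xi=\langle0|\,\mathcal G[M,0]\,|0\rangle,\qquad
M(t)=\bigoplus_\alpha\begin{pmatrix}C(t)&\overline{\nu\,C^\xi(t)}\\[2pt] \nu\,C^\xi(t)&\overline{C(t)}\end{pmatrix}_{\!\alpha}
\quad(t>0),
\end{equation}
with rows and columns ordered as $(L,R)$. By continuity in $M$, Eq.~(\ref{rep}) persists for
continuous baths.

Extend $M$ to negative times by $M(-t)=M(t)^\dagger$. By the KMS condition, the diagonal blocks
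are $C^0(t)$ and $C^\beta(t)$ for all $t$, and the lower left block is $\nu\,C^{\beta-\xi}(t)$
for $t<0$. The block of $\hat M$ that belongs to one bath is therefore
\[
\begin{pmatrix}J&\bar\nu Z^\dagger\\ \nu Z&e^{-\beta\omega}J\end{pmatrix}.
\]
The phase $\nu$ does not affect its eigenvalues. Hence Lemma~\ref{lem} applies, with
$\lambda_a=\lambda_\alpha(y_\alpha)$ for all labels of bath $\alpha$.
Finally, $\|\sum_j(Y_{Lj}^2+Y_{Rj}^2)\|\le2\gamma_\alpha$ for each bath.
This proves Eq.~(\ref{norm}).

\section{Evaluation of $\lambda$}\label{app:lambda}
We prove Theorem~\ref{thm:clausius}. For a lead, a constant unitary brings $J$ to the form
$[1-f(\omega)]\,\mathrm{diag}(w(\omega),w(-\omega))$, so Eq.~(\ref{scalar}) applies.
Condition~(\ref{lambda}) is preserved under convex combinations of spectra, so it suffices to
treat one Lorentzian. In both models $\kappa=w\kappa_0$, where
\begin{align*}
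\text{lead:}&\quad\kappa_0=\frac{\sinh(y\beta\omega)}{2\cosh(\beta\omega/2)},&& s=w,\\
\text{Ohmic--Drude:}&\quad\kappa_0=\frac{\beta\omega\sinh(y\beta\omega)}{2\sinh(\beta\omega/2)},
&& s=w\,\beta\omega\coth(\beta\omega/2)\ge2w .
\end{align*}
Since $z$ is odd in $y$, we may take $y>0$. Standard Fourier integrals \cite[Sec.~3.981]{GR}
give $\kappa_0(\omega)=\int_0^\infty k(t)\sin\omega t\,dt$ with, respectively,
\[
k(t)=\frac{\sin(\pi y)\sinh(\pi t/\beta)}{\beta\,[\cosh^2(\pi t/\beta)-\sin^2\pi y]},\qquad
k(t)=-\frac d{dt}\,\frac{\sin2\pi y}{\cosh(2\pi t/\beta)+\cos2\pi y}.
\]
Both functions are nonnegative. Their integrals $m=\int_0^\infty k\,dt$ are
$m=\pi^{-1}\artanh(\sin\pi y)$ and $m=\tan\pi y$.

Put $z_0(\omega)=-i\int_0^\infty k(t)e^{i\omega t}dt$ and $\zeta=\omega_0+i\Lambda$. We claim that
\begin{equation}\label{zformula}
z(\omega)=w(\omega)\Big[z_0(\omega)-z_0(\zeta)+i(\omega-\zeta)\frac{\mathrm{Re}\,z_0(\zeta)}\Lambda\Big].
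\end{equation}
The bracket vanishes at the pole $\zeta$ of $w$, so the right side is analytic in the upper
half-plane. It tends to zero at infinity, and on the real axis its real part is $w\kappa_0$.
By the maximum principle these properties determine $z$, which proves the claim.

For real $\omega$ we have $\sqrt w=\Lambda/|\omega-\zeta|$, and
\[
\Lambda\,\Big|\frac{e^{i\omega t}-e^{i\zeta t}}{\omega-\zeta}\Big|
=\Lambda\,\Big|\int_0^te^{i(\zeta-\omega)v}dv\Big|\le1-e^{-\Lambda t}.
\]
Also $|z_0(\zeta)|\le\int_0^\infty ke^{-\Lambda t}dt$. Adding the two estimates in
Eq.~(\ref{zformula}) gives
\begin{equation}
|z(\omega)|^2\le m^2\,w(\omega),
\end{equation}
whatever the center and the width. Thus Eq.~(\ref{scalar}) holds with $\lambda=m^2$ for a lead,
and with $\lambda=m^2/2$ for an Ohmic--Drude bath.

For a lead, $dm/dy=1/\cos\pi y$. Bernoulli's inequality gives
\[
\cos\pi y=\prod_{n\ge1}\Big[1-\frac{4y^2}{(2n-1)^2}\Big]\ge(1-4y^2)^{\pi^2/8}\ge(1-4y^2)^{3/2}.
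\]
Integrating, we get $m\le y/\sqrt{1-4y^2}$. This proves Eq.~(\ref{lambdabounds}).

The partial fraction expansion of the tangent gives $\tan\pi y\le\pi y/(1-4y^2)$.
Moreover $1-4y^2\ge1-2|y|$ for $|y|<1/2$, and $(1-4y^2)^2\ge1-3|y|$ for $|y|<1/3$.
In both models, therefore,
\[
\lambda(y)\le\frac{a\,y^2}{2(1-a'|y|)}\qquad\text{for }|y|<1/a' .
\]
In Eq.~(\ref{mean}) choose
$y_\alpha=\beta_\alpha Q_\alpha/(a_\alpha A_\alpha+a'_\alpha\beta_\alpha|Q_\alpha|)$.
Then $\lambda_\alpha A_\alpha\le y_\alpha\beta_\alpha Q_\alpha/2$, and Eq.~(\ref{clausius})
follows.

\section{Sum rule for a lead}\label{app:sum}
We use an integrated form of the current formula of Meir and Wingreen \cite{Meir1992}, which we
derive for completeness. Work in the interaction picture, with propagator $U_t$.
Let $\Pi$ be the total parity of the fermionic baths. For a mode $k$ of the given lead, put
$\tilde b_k=\Pi b_k$. Its commutator with the interaction is
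$g_ke^{i\omega_kt}D(t)\otimes\Pi$. Hence
\[
\delta_k:=U_\tau^\dagger\tilde b_kU_\tau-\tilde b_k=-ig_k\int_0^\tau e^{i\omega_kt}\tilde D(t)\,dt,
\qquad\tilde D(t):=U_t^\dagger\,[D(t)\otimes\Pi]\,U_t .
\]
In the initial state,
$\langle\tilde b_k^\dagger O\rangle=f_k\langle\{\tilde b_k^\dagger,O\}\rangle$ for every bounded
$O$, where $f_k=f(\omega_k)$. The evolution preserves the anticommutation relations, so
$2\,\mathrm{Re}\langle\{\tilde b_k^\dagger,\delta_k\}\rangle=-\langle\{\delta_k,\delta_k^\dagger\}\rangle$.
The occupation of the mode changes by
$\Delta n_k=2\,\mathrm{Re}\langle\tilde b_k^\dagger\delta_k\rangle+\langle\delta_k^\dagger\delta_k\rangle$,
and therefore
\begin{equation}\label{MW}
-\Delta n_k=f_k\langle\delta_k\delta_k^\dagger\rangle-(1-f_k)\langle\delta_k^\dagger\delta_k\rangle .
\end{equation}
It follows that
\[
Q=-\sum_k\omega_k\Delta n_k\le\sum_k|\omega_k|\,f(|\omega_k|)\,\langle\{\delta_k,\delta_k^\dagger\}\rangle
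\le4\theta\,T\sum_k\langle\{\delta_k,\delta_k^\dagger\}\rangle .
\]
The last sum is the trace of a product of two operators on $L^2(0,\tau)$. One has kernel
$\langle\{\tilde D(s),\tilde D(t)^\dagger\}\rangle$, and is positive with trace at most $A$.
The other is convolution with $\sum_kg_k^2e^{-i\omega_kt}$, and in the continuum limit its norm
is at most $\sup w\le1$. Hence $Q\le4\theta\,TA$.

\section{Solution for a single level at weak coupling}\label{app:level}
We prove Theorem~\ref{thm:level}. In the interaction picture $D_\alpha(t)=v_\alpha(t)\,c$, with
$|v_h|^2+|v_c|^2\le\Gamma$. The gap $u(t)$ enters only through the phases of the $v_\alpha$.
Divide time into blocks of length $\ell=\Gamma^{-1/4}$, in any fixed units. Let $p_n$ be the
occupation of the level at the start of block $n$. All error terms below refer to $\Gamma\to0$,
and are uniform in the protocol and in $n$.

\emph{Balance in one block.} Put $\tilde c(t)=U_t^\dagger(c\otimes\Pi)U_t$.
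For $\phi(\omega)=1$ or $\phi(\omega)=\omega$, Eq.~(\ref{MW}) gives
\begin{multline}\label{exact}
-\sum_{\alpha,k}\phi(\omega_{\alpha k})\Delta n_{\alpha k}
=\sum_\alpha\iint_{[0,\tau]^2}\!dt\,ds\;\overline{v_\alpha(t)}\,v_\alpha(s)
\int\frac{d\omega}{2\pi}\,\phi\,w_\alpha\,e^{-i\omega(t-s)}\\
\times\big[f_\alpha\langle\tilde c(s)\tilde c^\dagger(t)\rangle
-(1-f_\alpha)\langle\tilde c^\dagger(t)\tilde c(s)\rangle\big].
\end{multline}
For $\phi=\omega$ this is the total heat. For $\phi=1$ it is the change of the occupation,
because the particle number is conserved.
The functions $\phi w_\alpha f_\alpha$ and $\phi w_\alpha(1-f_\alpha)$ are square integrable
together with their derivatives. Their Fourier transforms, denoted generically by $G$, are
therefore integrable.

Increase $\tau$ by one block. The part of the increment in which $t$ and $s$ lie in different
blocks is at most
\[
\mathrm{const}\cdot\Gamma\int|G(t)|\min(|t|,\ell)\,dt=o(\Gamma\ell).
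\]
The interaction has norm $O(\sqrt\Gamma)$, so within a block $\tilde c(t)$ changes by
$O(\sqrt\Gamma\,\ell)=o(1)$ in norm. In the remaining part we may thus replace the two
correlators by $1-p_n$ and $p_n$. Define the positive measures
\[
\mu_{\alpha n}(d\omega)=\Big|\int_{\text{block }n}v_\alpha(t)e^{i\omega t}dt\Big|^2\frac{d\omega}{2\pi}.
\]
By Plancherel's theorem, $\mu_{hn}+\mu_{cn}$ has mass at most $\Gamma\ell$.
The increments of the occupation and of the heat are
\begin{equation}\label{blocks}
\Delta p_n=\sum_\alpha\int w_\alpha(f_\alpha-p_n)\,d\mu_{\alpha n}+o(\Gamma\ell),\qquad
\Delta Q_n=\sum_\alpha\int\omega\,w_\alpha(f_\alpha-p_n)\,d\mu_{\alpha n}+o(\Gamma\ell).
\end{equation}

\emph{A costate.} The following function plays the role of the costate of
Ref.~\cite{Cavina2018}. For each $\epsilon>0$ there is a continuous $q:[0,1]\to\mathbb R$ with
\begin{equation}\label{costate}
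w_\alpha(\omega)\,[\omega-q(p)]\,[f_\alpha(\omega)-p]\le e_0+\epsilon
\qquad\text{for all }\alpha,\omega,p .
\end{equation}
To see this, fix $p\in(0,1)$ and suppose that $f=f_\alpha(\omega)>p>f'=f_{\alpha'}(\omega')$.
Then $(\omega-\omega')(f-f')\le4e_0$. This follows from Eq.~(\ref{P0}) if $\alpha\ne\alpha'$,
and the product is negative if $\alpha=\alpha'$.
Since $4/(f-f')\le1/(f-p)+1/(p-f')$, we get
\[
\omega-\frac{e_0}{f-p}\le\omega'+\frac{e_0}{p-f'} .
\]
Any number $q$ between the supremum of the left side and the infimum of the right side
satisfies Eq.~(\ref{costate}) at this $p$ with $\epsilon=0$, because $0\le w_\alpha\le1$.
At $p=0$ a large positive $q$ does the same, and at $p=1$ a large negative one.
Since $w_\alpha$ and $\omega w_\alpha$ are bounded, each choice works with error $\epsilon$ in a
neighborhood of its $p$. The inequality is affine in $q$, so a partition of unity combines these
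choices into a continuous function.

\emph{Upper bound.} Equations~(\ref{blocks}) and (\ref{costate}) give
\[
\Delta Q_n-q(p_n)\Delta p_n\le(e_0+\epsilon)\Gamma\ell+o(\Gamma\ell).
\]
We have $\Delta p_n=O(\Gamma\ell)\to0$, and $q$ is uniformly continuous. Hence
$q(p_n)\Delta p_n=\int_{p_n}^{p_{n+1}}q\,dp+o(\Gamma\ell)$.
These integrals telescope to a bounded quantity, and a final incomplete block contributes a
bounded amount. Letting $\tau\to\infty$ gives $P_1(\Gamma)/\Gamma\le e_0+\epsilon+o(1)$,
and $\epsilon$ is arbitrary.

\emph{Attainment.} Suppose that $w_\alpha(u_\alpha)=1$. In the first half of each block, couple
only to the hot lead, at rate $\Gamma$ and gap $u_h$. In the second half, couple only to the cold
lead, at rate $\Gamma$ and gap $u_c$. Then $2\mu_{\alpha n}/(\Gamma\ell)$ is a Fej\'er kernel,
which converges weakly to the unit mass at $u_\alpha$. Equation~(\ref{blocks}) yields
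\[
\Delta Q_n-\frac{u_h+u_c}2\,\Delta p_n
=\frac{\Gamma\ell}4\,(u_h-u_c)\,[f_h(u_h)-f_c(u_c)]+o(\Gamma\ell).
\]
Summing over the blocks gives $P=\Gamma e_0+o(\Gamma)$.

\end{document}
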